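# Minimax Rates for Semi-Supervised Noisy Mixture of Experts Models at Every Corruption Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a noisy mixture of experts model, the covariates form $K$ Gaussian clusters, and an unknown transition matrix links these clusters to $K$ linear experts. Kwon, Mukherjee and Bien estimated the experts at a near-parametric rate in fixed dimension. They required a majority expert in every cluster, bounded errors of known law, and widely separated intercepts.

We determine the minimax rate for the slopes without these conditions. The rate is sharp jointly in the number of labels $n$, the dimension $p$, the separation of the slopes, and the rank of the transition matrix. The error laws may be unknown, unbounded and different for each expert. The majority condition implies full rank, and at full rank the rate is $\sqrt{p/n}+n^{-1/(2K)}$ with no separation at all, provided that $p^2$ covariate vectors are available. A single estimator attains the rate without knowing the rank or the separation. When the slopes can be told apart, it also recovers the intercepts and the transition matrix.

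## 1 Introduction

Clusters in the covariates often say something about which regression relationship governs the response. The clusters can be learned from cheap unlabeled data, but their link to the response is usually imperfect. This paper measures how much an imperfect link is worth.

The mixture of experts (MoE) model of Jacobs et al. (1991) is a natural setting for this question. Its theory includes moment methods (Chaganty and Liang, 2013; Makkuva et al., 2019), likelihood rates for mixtures of regressions (Do et al., 2022), and convergence of gradient EM when each well-separated cluster has its own expert (Candocia et al., 2026).

Kwon, Mukherjee and Bien (2024), henceforth KMB, introduced the *noisy* MoE model. There, an observation's cluster determines its expert only through a transition matrix $\Pi$. They cluster the covariates and run least trimmed squares within each cluster. Their Theorem 1 bounds the coefficient error by $o_p(\sqrt{\log n/n})$ in fixed dimension. It assumes that one expert generates more than half of each cell of the Bayes classifier, that the errors are bounded with known symmetric laws, and that the intercepts are far apart.

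We show that the rank $r$ of $\Pi$ governs the achievable accuracy and that no majority is needed. Suppose that the slopes are at least $\Delta\ge0$ apart. Given enough unlabeled data, the minimax rate for estimating them is

$$
\min\left\{\Big(\frac pn\Big)^{1/4},\ \frac{\sqrt{p/n}}{\Delta^{K-r}}\right\}
+\min\left\{n^{-1/(4K-2r)},\ \frac{1}{\sqrt n\,\Delta^{2K-r-1}}\right\}. \tag{1}
$$

There are no logarithmic factors, and the constants do not depend on $p$ or $\Delta$. The errors need only mean zero and finitely many moments. At full rank, $p^2$ covariate vectors are enough, and $p^{3/2}n^{1/2}$ are enough at every rank. In KMB's own setting we obtain $O_p(n^{-1/2})$ with the majority condition deleted.

Our estimator first finds a low-dimensional subspace close to all the slopes. It then enlarges this subspace using the unlabeled data, so that projecting onto it creates only a second-order bias. Finally, it matches the moments of the response within each cluster. The rank enters because a linear combination of clusters can cancel $r-1$ experts at once.

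Section 2 states the model and Section 3 the estimator. Section 4 gives the upper and lower bounds. Section 5 relates them to other methods, and Section 6 discusses limitations. All proofs are in the appendix.

## 2 Model

We observe independent labeled data $\{(x_i,y_i)\}_{i=1}^n$ and unlabeled data $\{x_i\}_{i=n+1}^N$, with $N\ge n$. The latent cluster $\tilde Z$ and the latent expert $Z$ take values in $\{1,\dots,K\}$, where $K\ge2$, and

$$
\begin{gathered}
\mathrm P(\tilde Z=j)=w_j,\qquad X\mid \tilde Z=j\sim N(\mu_j,\Sigma_j)\ \text{ in }\mathbb R^p,\\
\mathrm P(Z=k\mid \tilde Z=j,X)=\pi_{k|j},\qquad Y=\beta_{k0}+\beta_k^TX+\epsilon_k\ \text{ when } Z=k .
\end{gathered}\tag{2}
$$

The errors are independent of $(X,Z,\tilde Z)$. The columns of $\Pi=(\pi_{k|j})$ sum to one. All parameters and all error laws are unknown.

We write $\|\cdot\|$ for the Euclidean norm of a vector, the operator norm of a matrix, and the Euclidean norm of the coefficients of a polynomial. Put $\eta=(w_j,\mu_j,\Sigma_j)_{j\le K}$ and

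$$
\|\eta-\eta'\|=\max_j\big(|w_j-w_j'|+\|\mu_j-\mu_j'\|+\|\Sigma_j-\Sigma_j'\|\big).
$$

For $L\ge1$, let $\mathcal H(L)$ be the set of mixtures, on the Euclidean space under discussion, that satisfy

$$
w_j\ge 1/L,\quad \|\mu_j\|\le L,\quad L^{-1}I\preceq\Sigma_j\preceq LI,\quad \|\mu_j-\mu_l\|+\|\Sigma_j-\Sigma_l\|\ge 1/L\ \ (j\ne l).
$$

The clusters may overlap heavily and may even share their means.

The labels of the experts are arbitrary, so we compare lists of slopes by the Hausdorff distance

$$
H(\beta,\beta')=\max\Big\{\max_k\min_l\|\beta_k-\beta_l'\|,\ \max_l\min_k\|\beta_k-\beta_l'\|\Big\}.
$$

## 3 Algorithm

The estimator takes $K$ and $L$ as inputs. Assume $n\ge4p$, and split the labeled indices into sets $\mathcal I_1$ and $\mathcal I_2$ of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Put $D=3K^2$. Every minimization below need only be solved to within $1/N$.

> **Algorithm 1 (overview).**
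>
> Step 1: Fit the covariate mixture to all $x_i$ with $i\notin\mathcal I_2$.
>
> Step 2: Fit a pilot model on $\mathcal I_1$, and let $V$ be the span of its slopes.
>
> Step 3: Use the fitted mixture to enlarge $V$ to a subspace $W$.
>
> Step 4: On $\mathcal I_2$, estimate the moments of $Y$ given the cluster and the projection of $X$ onto $W$.
>
> Step 5: Fit the experts and the transition matrix to these moments.

### 3.1 Estimation of a Subspace

Let $\mathcal N$ be a $1/(2De^D)$-net of the unit sphere of $\mathbb R^p$ with at most $(6De^D)^p$ points. Consider the moments

$$
\mathrm E[(v^TX)^aY^m],\qquad v\in\mathcal N,\quad 0\le a\le D,\quad 0\le m\le 2K-1. \tag{3}
$$

We estimate each by a median of means. That is, we cut the sample into $2p$ blocks of equal size, discard the remainder, and take a median of the block averages.

Step 1 uses the moments with $m=0$. It chooses $\hat\eta\in\mathcal H(L)$ to minimize the largest difference between model moments and estimated moments. Step 2 does the same on $\mathcal I_1$ with all the moments (3), searching over models that satisfy Assumption 1 below. The error laws enter this search only through their first $2K-1$ moments. We mark the pilot's parameters with a tilde and set $V=\operatorname{span}(\tilde\beta_1,\dots,\tilde\beta_K)$.

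The *witness space* of a list of Gaussians is spanned by their means and, for each pair, by one eigenvector of the difference of their covariances whose eigenvalue has largest modulus. Orthogonal projection onto any space containing it preserves all the distances $\|\mu_j-\mu_l\|$ and $\|\Sigma_j-\Sigma_l\|$.

In Step 3, $W$ is the span of $V$, the witness space of $\hat\eta$, and

$$
\hat\Sigma_j^{-1}V,\quad \hat\Sigma_j^{-1}\hat\mu_j\qquad(j=1,\dots,K). \tag{4}
$$

Its dimension is at most $4K^2$.

### 3.2 Estimation of Experts and Transitions

Let $U=P_WX$ be the orthogonal projection, written in an orthonormal basis of $W$, and let $\eta_W$ be its law. Lemma 3 shows that

$$
q_{m,j}(u)=\mathrm E(Y^m\mid U=u,\tilde Z=j)
$$

is a polynomial of degree at most $m$. Write $q_m=(q_{m,j})_{j\le K}$, so that $q_0=\mathbf 1$. For a mixture $\eta'$ on $W$ and a $K$-tuple $q$ of polynomials of degree at most $2K-1$, define

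$$
T_{\eta'}q=\Big(\sum_j w_j'\int u^\kappa q_j(u)\,dN(\mu_j',\Sigma_j')(u)\Big)_{|\kappa|\le D},
$$

where $\kappa$ runs over multi-indices. Then $T_{\eta_W}q_m=(\mathrm E\,U^\kappa Y^m)_{|\kappa|\le D}$. Let $\hat S_m$ be the sample version of this vector on $\mathcal I_2$.

Step 4 first chooses $\check\eta\in\mathcal H(2L)$ to minimize $\|T_{\check\eta}\mathbf 1-\hat S_0\|$. It then solves the linear least squares problems $\hat q_m=\arg\min_q\|T_{\check\eta}q-\hat S_m\|$.

Apart from a small projection bias, the homogeneous parts of $q_{m,j}$ of degrees $m$ and $m-1$ agree on $V$ with $A_{m,j}$ and $mB_{m,j}$, where

$$
A_{m,j}(v)=\sum_k\pi_{k|j}(v^T\beta_k)^m,\qquad B_{m,j}(v)=\sum_k\pi_{k|j}\,\beta_{k0}\,(v^T\beta_k)^{m-1}. \tag{5}
$$

Neither form involves the error laws. Let $\hat A_{m,j}$ and $m\hat B_{m,j}$ be the corresponding parts of $\hat q_{m,j}$.

Step 5 chooses $\hat\beta_k\in V$, $\hat\beta_{k0}$ and a transition matrix $\hat\Pi$, subject to the bounds in Assumptions 1 and 2. They minimize the largest difference between their forms (5) and $(\hat A_{m,j},\hat B_{m,j})$. The maximum is over $j\le K$, $1\le m\le2K-1$, and $v\in V$ with $\|v\|\le1$.

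## 4 Theory

**Assumption 1.** We have $\eta\in\mathcal H(L)$. For each $k$, $|\beta_{k0}|\le L$, $\|\beta_k\|\le L$, $\mathrm E\epsilon_k=0$ and $\mathrm E\epsilon_k^{4K-2}\le L$.

**Assumption 2.** For each $k$, $\max_j\pi_{k|j}\ge1/L$.

**Assumption 3.** The matrix $\Pi$ has an $r\times r$ minor of absolute value at least $1/L$.

Assumption 1 fixes the scale of the problem. Assumption 2 says that every expert is used by some cluster, and it follows from KMB's balance condition. Assumption 3 serves only to index the rate, since Assumption 2 already implies it for $r=1$.

Let $0\le\Delta\le\min_{k\ne l}\|\beta_k-\beta_l\|$ and $d=2K-r$. Define

$$
\rho=\min\Big\{\Big(\frac pn\Big)^{1/4},\frac{\sqrt{p/n}}{\Delta^{K-r}}\Big\},\qquad
\psi(t,\Delta)=\min\Big\{t^{1/d},\frac{t}{\Delta^{d-1}}\Big\},\qquad
t_n=\frac1{\sqrt n}+\rho\sqrt{\frac pN},
$$

with the conventions $0^0=1$ and $1/0=\infty$. The rate (1) is $\rho+\psi(n^{-1/2},\Delta)$.

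**Theorem 1.** *For each $\alpha\in(0,1)$ there are $C,c>0$, depending only on $K$, $L$ and $\alpha$, with the following property. Under Assumptions 1–3, if $N\ge n\ge4p$, then with probability at least $1-\alpha$ the output of Algorithm 1 satisfies both statements below.*

*(i) $H(\hat\beta,\beta)\le C\{\rho+\psi(t_n,\Delta)\}$.*

*(ii) If $\rho+t_n^{1/d}\le c\Delta$, then after relabeling the experts and clusters, for all $k$ and $j$,*

$$
\|\hat\beta_k-\beta_k\|\le C\Big(\rho+\frac{t_n}{\Delta^{d-1}}\Big),\qquad
|\hat\beta_{k0}-\beta_{k0}|\le\frac{Ct_n}{\Delta^{d-1}},\qquad
|\hat\pi_{k|j}-\pi_{k|j}|\le\frac{Ct_n}{\Delta^{d}}.
$$

*In particular, if $N\ge np\rho^2$, then $t_n\le2n^{-1/2}$ and the bound in (i) has the order (1).*

Once $N\ge np\rho^2$, the bounds for the intercepts and transition probabilities are free of the dimension. The next result returns to fixed dimension, for direct comparison with KMB.

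**Corollary 1.** *Fix a model satisfying Assumptions 1 and 2, and let $n\to\infty$ with any $N\ge n$. Suppose that one of the following holds.*

*(a) The slopes are distinct.*

*(b) The vectors $(\beta_{k0},\beta_k)$ are distinct, $\Pi$ is invertible, and the errors share a known law.*

*(c) For a known $\sigma>0$, all $|\epsilon_k|\le\sigma$ and $\min_{k\ne l}|\beta_{k0}-\beta_{l0}|>5\sigma$.*

*Then there is an estimator for which, after relabeling,*

$$
\max_k\|(\hat\beta_{k0},\hat\beta_k)-(\beta_{k0},\beta_k)\|_1=O_p(n^{-1/2}).
$$

*Even if none of (a)–(c) holds, the regression function of the pilot model estimates $\mathrm E(Y\mid X=x)$ with error $O_p(n^{-1/2})$ at each $x$.*

Case (a) uses Algorithm 1, and case (b) uses the variant in Proposition 1 below. Case (c) is KMB's setting, with the intercept gap made explicit and the majority condition removed. It has an elementary proof, because the experts can then be read off from the responses near $x=0$.

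### 4.1 Overview of the Proof of Theorem 1

Cluster $j$ carries the mixing measure $\sum_k\pi_{k|j}\delta_{\beta_k}$. By Assumption 3, bounded linear combinations of these measures can cancel $r-1$ atoms and leave at most $K-r+1$. We use this fact twice.

First, the pilot matches the moments of the mixing measures to within $\sqrt{p/n}$ in every direction. Second moments place each slope within $(p/n)^{1/4}$ of $V$. After cancellation, a polynomial of degree $K-r$ isolates a single expert, which gives the alternative bound $\sqrt{p/n}/\Delta^{K-r}$.

Second, fresh data give the moments along $V$ to within $n^{-1/2}$, plus a projection bias. The directions (4) make this bias a product of two errors, of order $\rho\sqrt{p/N}$. After cancellation, the true and fitted measures together have at most $d+1$ atoms. Interpolation by polynomials of degree $d$ then turns moment error $t_n$ into parameter error $\psi(t_n,\Delta)$.

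### 4.2 Explanation of the Main Result

Let $s(X)$ be the Bayes classifier for $\tilde Z$. KMB's majority condition is

$$
\gamma_0=\min_j\mathrm P(Z=j\mid s(X)=j)>1/2 .
$$

It places the model in the most favorable case of Theorem 1.

**Lemma 1.** *If $\gamma_0>1/2$, then the Gaussian components are distinct and $|\det\Pi|\ge(2\gamma_0-1)^K$.*

Full rank is a much weaker requirement. KMB's simulations use $K=10$ and a matrix with diagonal entries $p_0$ and equal off-diagonal entries. Its determinant is $\{(Kp_0-1)/(K-1)\}^{K-1}$. It therefore has full rank at every corruption level $1-p_0$ other than 90%, whereas a majority requires corruption below 50%.

The extreme cases of (1) are as follows.

| | $\Delta\asymp1$ | $\Delta=0$ |
|---|---|---|
| $r=K$ | $\sqrt{p/n}$ | $\sqrt{p/n}+n^{-1/(2K)}$ |
| $r<K$ | $\sqrt{p/n}$ | $(p/n)^{1/4}+n^{-1/(4K-2r)}$ |

Each unit of rank saves one moment, and the last unit also removes the fourth root of $p/n$. At full rank, the rate is $\sqrt{p/n}$ whenever $\Delta\ge p^{-1/(2K-2)}$ or $p\ge n^{1-1/K}$. This is the rate one would have if $Z$ were observed.

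### 4.3 Further Results

The rate (1) cannot be improved, even when the covariate law, the error laws and the intercepts are known.

**Theorem 2.** *There is $L_0=L_0(K)$ such that the following holds for $L\ge L_0$ and some $c=c(K,L)>0$. For all $1\le r\le K$, $0\le\Delta\le1$, $p\le n\le N$ and $\eta\in\mathcal H(L)$,*

$$
\inf_{\hat\beta}\ \sup\ \mathrm P\Big(H(\hat\beta,\beta)\ge c\{\rho+\psi(n^{-1/2},\Delta)\}\Big)\ge\frac14 .
$$

*The supremum is over models satisfying Assumptions 1–3 with covariate law $\eta$, zero intercepts, $N(0,1)$ errors, $\operatorname{rank}\Pi=r$, and slopes at least $\Delta$ apart.*

Theorem 1 says nothing about the intercepts when two slopes coincide. Some further condition is needed there, even for known symmetric errors and $\gamma_0$ near one.

To see this, let $K=3$, let all slopes vanish, and let the responses of the three experts be uniform on $[0,1]$, $[0,h]$ and $[1,1+h]$. Take $\Pi$ with positive entries and $h$ small. Now increase the first intercept by $h$, add $h\pi_{1|j}$ to $\pi_{2|j}$, and subtract $h\pi_{1|j}$ from $\pi_{3|j}$. The law of $(X,Y)$ does not change.

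A common error law removes this obstruction. Write $b_k=(\beta_{k0},\beta_k)$ and $\bar\Delta=\min_{k\ne l}\|b_k-b_l\|$.

**Proposition 1.** *In the setting of Theorem 1, suppose that $r=K$, $p\le\sqrt n$, and the errors share a known law. With a modified Step 5, with probability at least $1-\alpha$,*

$$
H(\hat b,b)\le C\{\sqrt{p/n}+\psi(n^{-1/2},\bar\Delta)\}.
$$

Theorem 2 shows that this bound is also sharp.

## 5 Related Methods

### 5.1 Mixtures with Varying Weights

KMB's theorem is the closest earlier result. Candocia et al. (2026) treat the case $\Pi=I$ with identity covariances, Gaussian errors and well-separated centers, and they study the convergence of population gradient EM. Liubashenko and Maiboroda (2016) obtain asymptotically normal regression estimates when the varying weights are known.

Lee et al. (2013) showed that several samples with different unknown weights can make a mixture easier to learn. In deterministic spectral estimation, Liu et al. (2022) showed that well-conditioned multiple snapshots improve the resolution exponent from $1/(2K-1)$ to $1/K$. Their result is the counterpart of our term $t^{1/d}$ at $r=K$.

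### 5.2 Mixtures with Constant Weights

The rate $n^{-1/(4K-2)}$ for finite mixtures is due to Heinrich and Kahn (2018). Wu and Yang (2020) obtained it for Gaussian mixtures by moment matching and polynomial interpolation, and we use both techniques.

Doss et al. (2023) proved the rate $(p/n)^{1/4}+n^{-1/(4K-2)}$ for Gaussian location mixtures. This is (1) at $r=1$ and $\Delta=0$, and we claim no novelty for that corner of the formula. We also follow their plan of finding a subspace and then fitting inside it. Separation-dependent rates for Gaussian mixtures appear in Nguyen et al. (2026) and in arXiv:2612.46005.

Regressing powers of the response comes from Chaganty and Liang (2013). Ma et al. (2018) showed that distinct slopes identify a mixture of regressions with unspecified errors. Median-of-means estimation is surveyed by Lugosi and Mendelson (2019). Arranging for a bias to be a product of two errors is a standard device in semiparametric statistics (see Chernozhukov et al., 2018).

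The contribution here is the sharp joint dependence on rank, dimension and separation, with latent overlapping clusters and unknown error laws.

## 6 Discussion

The noisy MoE model remains learnable far beyond the majority threshold, and the rank of the transition matrix determines how much the clusters help.

Three limitations remain. Steps 1 and 2 use a net whose size is exponential in $p$, so Algorithm 1 establishes statistical feasibility and is not a practical substitute for trimmed regression. We have not tracked how the constants depend on $K$. Finally, we have shown that $N\ge np\rho^2$ is sufficient for the rate (1), but not that it is necessary.

## Appendix

Throughout, $C$ and $c$ are positive constants that depend only on $K$, $L$ and $\alpha$. We use two elementary facts.

**(F1)** If a homogeneous polynomial of degree at most $D$ is bounded by $t$ on the unit sphere, then by polarization its symmetric multilinear form has norm at most $e^Dt$. Hence its supremum on the sphere is at most twice its maximum modulus on $\mathcal N$.

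**(F2)** Given at most $4K^2$ nonzero vectors, some unit vector $v$ in their span satisfies $|v^Tz|\ge c\|z\|$ for each of them. A uniformly random unit vector in the span has this property with positive probability.

### A. Auxiliary Lemmas

**Lemma 2 (inverting moments).** *Let $\eta,\eta'\in\mathcal H(2L)$ in dimension at most $4K^2$. Let $q,q'$ be $K$-tuples of polynomials of degree at most $2K-1$. Then $\|q\|\le C\|T_\eta q\|$. Moreover, after a relabeling of the primed components that depends only on $\eta$ and $\eta'$,*

$$
\|\eta-\eta'\|\le C\|T_\eta\mathbf 1-T_{\eta'}\mathbf 1\|,\qquad
\|q-q'\|\le C\|T_\eta q-T_{\eta'}q'\|+C\|q\|\,\|\eta-\eta'\|.
$$

*Proof.* Consider $F=\sum_{l=1}^sP_le^{Q_l}$. Here the $P_l$ are nonzero polynomials of degree at most $\ell$, and the $Q_l$ are distinct polynomials of degree at most two with $Q_l(0)=0$. We claim that the order of vanishing of $F$ at the origin is at most

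$$
s\ell+s(s-1)/2+s-1. \tag{6}
$$

By restricting to a generic line through the origin, we may assume that there is one variable. The summands are analytic, and their growth at $+\infty$ shows that they are linearly independent. Their Wronskian is therefore $e^{\sum Q_l}$ times a nonzero polynomial, whose degree is at most $s\ell+s(s-1)/2$. Replacing one summand by $F$ leaves the Wronskian unchanged. So if $F$ vanishes to order $m$, the Wronskian vanishes to order at least $m-s+1$. This proves the claim.

The quantity (6) is at most $D$ when $s\le2K$ and $\ell=0$. It is also at most $D$ when $s\le K$ and $\ell\le2K-1$.

Write $e_j(z)=\exp(\mu_j^Tz+z^T\Sigma_jz/2)$. The entries of $T_\eta q$ are the derivatives at zero, up to order $D$, of

$$
\sum_jw_j\,\mathrm E[q_j(U_j+\Sigma_jz)]\,e_j(z),\qquad U_j\sim N(\mu_j,\Sigma_j).
$$

The polynomial multiplying $e_j$ has the same degree as $q_j$, and it is nonzero when $q_j$ is. By the claim, $T_\eta$ is injective. Compactness of $\mathcal H(2L)$ gives the first inequality.

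Suppose that the second inequality fails along a sequence of pairs. Pass to a convergent subsequence. The two limits have the same moments up to order $D$, so the claim with $\ell=0$ shows that they agree after relabeling. With this labeling, the normalized differences $(\eta-\eta')/\|\eta-\eta'\|$ have a nonzero limit point $(\dot w_j,\dot\mu_j,\dot\Sigma_j)_j$. It lies in the kernel of the derivative of $\eta\mapsto T_\eta\mathbf 1$. Thus all derivatives up to order $D$ of

$$
\sum_j\big(\dot w_j+w_j\dot\mu_j^Tz+w_jz^T\dot\Sigma_jz/2\big)e_j(z)
$$

vanish at zero, which contradicts the claim.

The third inequality follows from $\|q-q'\|\le C\|T_{\eta'}(q-q')\|$, since $T_\eta$ is Lipschitz in $\eta$. ∎

**Lemma 3 (projection bias).** *Let Assumption 1 hold, and let the orthonormal columns of $O$ span a subspace $W$ of dimension at most $4K^2$. Put $R_j=I-\Sigma_jO(O^T\Sigma_jO)^{-1}O^T$.*

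*For $1\le m\le2K-1$, the function $q_{m,j}$ is a polynomial of degree at most $m$ with $\|q_{m,j}\|\le C$. Its parts of degrees $m$ and $m-1$ are obtained from $A_{m,j}$ and $mB_{m,j}$ by the substitutions*

$$
\beta_{k0}\mapsto\beta_{k0}+\beta_k^TR_j\mu_j,\qquad v^T\beta_k\mapsto v^T\beta_k-\beta_k^TR_jv .
$$

*Furthermore, for all $\beta,z\in\mathbb R^p$,*

$$
|\beta^TR_jz|\le C\operatorname{dist}(\beta,W)\operatorname{dist}(\Sigma_j^{-1}z,W). \tag{7}
$$

*Proof.* We have $\|R_j\|\le1+L^2$, $O^TR_j=0$ and $R_j\Sigma_jO=0$. For any $u,u'\in W$ it follows that

$$
\beta^TR_jz=(\beta-u)^TR_j\Sigma_j(\Sigma_j^{-1}z-u'),
$$

which gives (7). Also $(I-R_j)X=(I-R_j)U$. Given $\tilde Z=j$ and $Z=k$, therefore,

$$
Y=(\beta_{k0}+\beta_k^TR_j\mu_j)+\beta_k^T(I-R_j)U+\{\beta_k^TR_j(X-\mu_j)+\epsilon_k\}. \tag{8}
$$

The term in braces has mean zero and bounded moments. It is independent of $U$, because $X$ is conditionally Gaussian and $R_j\Sigma_jO=0$. Expand the $m$th power of (8) and average over $k$ with weights $\pi_{k|j}$. ∎

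Call $g\in\mathbb R^K$ *cancelling* if $\Pi g$ has at most $K-r+1$ nonzero entries.

**Lemma 4 (cancellation).** *Under Assumptions 2 and 3, each coordinate vector of $\mathbb R^K$ is a sum of $r+1$ cancelling vectors of norm at most $C$. For each $k$, there is a cancelling $g$ with $\|g\|\le C$ and $(\Pi g)_k=1$.*

*Proof.* Let $I$ be the row set of the minor in Assumption 3. By Cramer's rule, the corresponding submatrix has a bounded inverse. Fix $j$. For each $l\in I$, choose a bounded $g^l$ such that $\Pi g^l$ equals $\pi_{l|j}$ in row $l$ and vanishes in the other rows of $I$. Let $g^0$ be the $j$th coordinate vector minus $\sum_{l\in I}g^l$. Then $\Pi g^0$ vanishes on $I$, so all $r+1$ vectors are cancelling.

For the second statement, take $j$ with $\pi_{k|j}\ge1/L$. One of these vectors has $(\Pi g)_k\ge1/\{L(r+1)\}$, and we rescale it. ∎

**Lemma 5 (stability).** *Let $z_1,\dots,z_K,z_1',\dots,z_K'$ be vectors of norm at most $2L$ in a Euclidean space, with the $z_k$ at least $\Delta$ apart. Let $\Pi$ satisfy Assumptions 2 and 3, and let the transition matrix $\Pi'$ satisfy Assumption 2. Suppose that $t>0$ and that, for all $j$, $1\le m\le d$ and $\|v\|\le1$,*

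$$
\Big|\sum_k\pi_{k|j}(v^Tz_k)^m-\sum_k\pi_{k|j}'(v^Tz_k')^m\Big|\le t. \tag{9}
$$

*(a) Then $H(z,z')\le C\psi(t,\Delta)$.*

*(b) If $t^{1/d}\le c\Delta$, then after relabeling, $\|z_k-z_k'\|\le Ct\Delta^{1-d}$ and $|\pi_{k|j}-\pi_{k|j}'|\le Ct\Delta^{-d}$.*

*(c) In case (b), suppose that numbers $a_k,a_k'\in[-L,L]$ satisfy, for the same $j$, $m$ and $v$,*

$$
\Big|\sum_k\pi_{k|j}a_k(v^Tz_k)^{m-1}-\sum_k\pi_{k|j}'a_k'(v^Tz_k')^{m-1}\Big|\le t. \tag{10}
$$

*Then $|a_k-a_k'|\le Ct\Delta^{1-d}$.*

*Proof.* By (F2), choose $v$ so that the map $z\mapsto v^Tz$ retains at least a fraction $c_1$ of each distance among the $2K$ points. Put $u_k=v^Tz_k$ and $u_k'=v^Tz_k'$, and let $\mathcal T$ be the set of these numbers. Define the signed measures

$$
\nu_j=\sum_k\pi_{k|j}\delta_{u_k}-\sum_k\pi_{k|j}'\delta_{u_k'} .
$$

We first show that if $S\subset\mathcal T$ is at distance at least $\theta>0$ from $\mathcal T\setminus S$, then

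$$
|\nu_j(S)|\le Ct\theta^{-d}. \tag{11}
$$

We may assume $\theta\le4L$, since otherwise $S$ is empty or all of $\mathcal T$ and $\nu_j(S)=0$. By Lemma 4, it suffices to prove (11) for $\nu=\sum_lg_l\nu_l$, with $g$ bounded and cancelling. This measure is carried by at most $(K-r+1)+K=d+1$ points of $\mathcal T$. Its moments up to order $d$ are at most $Ct$ in modulus.

Order these points and interpolate the indicator of $S$ on them in Newton's form. A divided difference of order $m\ge1$ on consecutive points vanishes if the points span less than $\theta$, because the indicator is then constant on them. Otherwise its recursive formula has denominator at least $\theta$. By induction, it is at most $(2/\theta)^m$ in modulus. The interpolating polynomial thus has degree at most $d$ and coefficients bounded by $C\theta^{-d}$. Integrating it against $\nu$ proves (11).

Take $\theta=C_1t^{1/d}$, with $C_1$ so large that the right side of (11) is below $1/L$. Cut $\mathcal T$ into blocks at all gaps of length at least $\theta$. Each block has length less than $2K\theta$. By Assumption 2 for both matrices, each block contains both some $u_k$ and some $u_l'$. Hence $H(z,z')\le Ct^{1/d}$. This proves (a) when $t^{1/d}>c\Delta$, and the remaining case of (a) follows from (b).

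Now let $t^{1/d}\le c\Delta$ with $c$ small. The $u_k$ are at least $c_1\Delta$ apart, so we can relabel to get $|u_k-u_k'|\le c_1\Delta/4$ for all $k$. Applying (11) with $S=\{u_k,u_k'\}$ and $\theta=c_1\Delta/2$ bounds $|\pi_{k|j}-\pi_{k|j}'|$.

Fix $k$. Take $g$ from Lemma 4 with $(\Pi g)_k=1$, let $I$ be the support of $\Pi g$, and put

$$
Q(u)=\prod_{l\in I\setminus\{k\}}(u-u_l)\prod_{l\ne k}(u-u_l').
$$

This polynomial has bounded coefficients and degree at most $d-1$, and $|Q(u_k)|\ge c\Delta^{d-1}$. Integrating $(u-u_k')Q(u)$ against $\sum_lg_l\nu_l$ gives

$$
|u_k-u_k'|\,|Q(u_k)|\le Ct,
$$

which completes (b). For (c), observe that

$$
\sum_l(\Pi g)_l(a_l-a_k')Q(u_l)-\sum_l(\Pi'g)_l(a_l'-a_k')Q(u_l')=(a_k-a_k')Q(u_k).
$$

The left side is at most $Ct$ in modulus by (9) and (10). ∎

### B. Proof of Theorem 1

Put $\delta=\sqrt{p/n}$ and $\zeta=\sqrt{p/N}\le\delta$. We may assume that $\delta$ is below any prescribed constant. Otherwise $\rho$ is bounded below, because $\Delta\le2L$. Then (i) follows from the boundedness of the slopes, and the hypothesis of (ii) fails for small $c$.

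**Moment estimates.** Each variable $(v^TX)^aY^m$ in (3) has variance at most $C$. By Chebyshev's inequality, a block average in Step 2 errs by more than $\lambda\delta$ with probability at most $C/\lambda^2$. The median errs by that much only if at least $p$ of the $2p$ blocks do, which has probability at most $4^p(C/\lambda^2)^p$.

There are at most $C^p$ moments. For a large constant $\lambda$, all the estimates are therefore within $\lambda\delta$ with probability at least $1-\alpha/3$. The same holds in Step 1 with $\zeta$ in place of $\delta$. We work on these two events.

The true model is feasible in both fits. By the triangle inequality and (F1), the fitted and true moments differ by at most $C\zeta$ in Step 1 and $C\delta$ in Step 2. This holds for all unit vectors $v$, and also for mixed moments of the coordinates in any orthonormal system.

**The covariate mixture.** Project onto the witness space of the $2K$ Gaussians in $\eta$ and $\hat\eta$. Both projected mixtures lie in $\mathcal H(L)$, and all distances between components are preserved. Lemma 2 gives, after relabeling,

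$$
\|\hat\eta-\eta\|\le C\zeta. \tag{12}
$$

**The span of the slopes.** Let $W_0$ be spanned by all the $\beta_k$, all the $\tilde\beta_k$, and the witness space of the Gaussians in $\eta$ and $\tilde\eta$. Its dimension is at most $4K^2$. On $W_0$, the bias terms of Lemma 3 vanish for both models. Lemma 2 therefore gives, after relabeling the pilot's clusters,

$$
\|\tilde\eta-\eta\|\le C\delta,\qquad\|\tilde q_m-q_m\|\le C\delta\quad(m\le2K-1), \tag{13}
$$

where the polynomials are those associated with $W_0$. Comparing the parts of degree $m$,

$$
\Big|\sum_k\pi_{k|j}(v^T\beta_k)^m-\sum_k\tilde\pi_{k|j}(v^T\tilde\beta_k)^m\Big|\le C\delta\qquad(v\in\mathbb R^p,\ \|v\|\le2). \tag{14}
$$

We may let $v$ range over $\mathbb R^p$ because both sums depend only on $P_{W_0}v$.

Let $\xi$ be a unit vector orthogonal to $V$. Taking $v=\xi$ and $m=2$ in (14), and using Assumption 2, gives $|\xi^T\beta_k|\le C\delta^{1/2}$.

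Next apply (14) at $v+h\xi$, where $v$ is a unit vector and $|h|\le1$. The difference in (14) is a polynomial in $h$, and the pilot's sum does not depend on $h$. The linear coefficient yields

$$
\Big|\sum_l\pi_{l|j}(\xi^T\beta_l)(v^T\beta_l)^{m-1}\Big|\le C\delta\qquad(1\le m\le2K-1). \tag{15}
$$

Choose $v$ by (F2) so that the numbers $u_l=v^T\beta_l$ are at least $c\Delta$ apart. Take $g$ from Lemma 4 with $(\Pi g)_k=1$, and let $I$ be the support of $\Pi g$. The polynomial $Q(u)=\prod_{l\in I\setminus\{k\}}(u-u_l)$ has degree at most $K-r$. By (15),

$$
c\Delta^{K-r}|\xi^T\beta_k|\le|Q(u_k)\,\xi^T\beta_k|=\Big|\sum_l(\Pi g)_l(\xi^T\beta_l)Q(u_l)\Big|\le C\delta .
$$

Together, the two bounds on $|\xi^T\beta_k|$ give

$$
\max_k\operatorname{dist}(\beta_k,V)\le C_2\rho. \tag{16}
$$

**The refined moments.** Condition on all data outside $\mathcal I_2$, so that $V$ and $W$ are fixed. From now on $q_m$ refers to $W$. Since $W$ contains the witness space of $\hat\eta$ and $\zeta$ is small, (12) implies $\eta_W\in\mathcal H(2L)$.

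The vectors $\hat S_m$ have boundedly many entries. By Chebyshev's inequality, with conditional probability at least $1-\alpha/3$,

$$
\max_m\|\hat S_m-T_{\eta_W}q_m\|\le Cn^{-1/2}.
$$

On this event, Lemma 2 gives $\|\check\eta-\eta_W\|\le Cn^{-1/2}$ after relabeling. Thus $q_m$ has residual at most $Cn^{-1/2}$ in the least squares problem of Step 4, and so does $\hat q_m$. A second use of Lemma 2 gives

$$
\|\hat q_m-q_m\|\le Cn^{-1/2}. \tag{17}
$$

Let $v\in V$ with $\|v\|\le1$. By (4) and (12), both $\Sigma_j^{-1}v$ and $\Sigma_j^{-1}\mu_j$ lie within $C\zeta$ of $W$. Then (7) and (16) give

$$
|\beta_k^TR_jv|+|\beta_k^TR_j\mu_j|\le C\rho\zeta. \tag{18}
$$

Note that $v^T\beta_k=v^TP_V\beta_k$ for $v\in V$. By Lemma 3, (17) and (18), the feasible point $(P_V\beta_k,\beta_{k0},\Pi)$ has objective value at most $Ct_n$ in Step 5. The same is then true of the output. Hence (9) and (10) hold on $V$ with $t=Ct_n$ and

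$$
z_k=P_V\beta_k,\quad z_k'=\hat\beta_k,\quad a_k=\beta_{k0},\quad a_k'=\hat\beta_{k0},\quad\Pi'=\hat\Pi .
$$

**Conclusion.** If $C_2\rho\le\Delta/4$, then the $z_k$ are at least $\Delta/2$ apart. Lemma 5 and (16) give both (i) and (ii).

If $C_2\rho>\Delta/4$, then the hypothesis of (ii) fails for small $c$. Lemma 5(a) with separation zero gives $H(\hat\beta,\beta)\le C(\rho+t_n^{1/d})$. Either $t_n^{1/d}\le\Delta<4C_2\rho$, or $t_n^{1/d}>\Delta$ and $\psi(t_n,\Delta)=t_n^{1/d}$. In both cases (i) follows. ∎

### C. Proofs of Proposition 1, Corollary 1 and Lemma 1

**Proof of Proposition 1.** Let $M_l$ be the $l$th moment of the common error law. Define polynomials $q_{m,j}^*$ by the triangular system

$$
q_{m,j}=\sum_{l=0}^m\binom ml M_{m-l}\,q_{l,j}^* .
$$

Define $\hat q_{m,j}^*$ from $\hat q_{m,j}$ in the same way. Then $q_{m,j}^*$ is the conditional moment that (8) would give if $\epsilon_k$ were deleted.

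Work on the events of Appendix B. The remaining term in braces in (8) is a centered Gaussian with variance at most $C\rho^2$, by (7) and (16). Using (17) and (18), for $v\in V$ with $\|v\|\le1$,

$$
\Big|\hat q_{m,j}^*(v)-\sum_k\pi_{k|j}(\beta_{k0}+v^T\beta_k)^m\Big|\le C(n^{-1/2}+\rho\zeta+\rho^2)\le Cn^{-1/2}.
$$

The last step uses $\rho=\sqrt{p/n}$ and $p\le\sqrt n$.

The modified Step 5 minimizes the maximum of the left side over the same feasible set as before. The true and fitted sums then differ by at most $Cn^{-1/2}$ on the unit ball of $V$. The same bound holds for their coefficients, and hence for their homogenizations on the unit ball of $\mathbb R\times V$. This is (9) for $z_k=(\beta_{k0},P_V\beta_k)$ and $z_k'=\hat b_k$. Conclude as in Appendix B, with $\bar\Delta$ in place of $\Delta$. ∎

**Proof of Corollary 1.** For (a), apply Theorem 1(ii) with $r=1$ and fixed $\Delta>0$.

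For (b), apply Proposition 1 with $L$ large enough that Assumption 3 holds for $r=K$. When $H(\hat b,b)<\bar\Delta/2$, the two lists can be matched one to one with errors at most $H(\hat b,b)$.

For (c), keep the labeled points with $\|x_i\|\le\sigma/(4L)$. Each retained response lies within $5\sigma/4$ of its expert's intercept. Two retained responses therefore come from the same expert exactly when they differ by at most $5\sigma/2$. This recovers the partition by expert without error. Each part contains a positive limiting fraction of the $n$ points. Within a part, the covariates have a density, and the errors are centered and independent of them. Ordinary least squares within each part thus has error $O_p(n^{-1/2})$.

Finally,

$$
\mathrm E(Y\mid X=x)=\sum_j\mathrm P(\tilde Z=j\mid X=x)\sum_k\pi_{k|j}(\beta_{k0}+\beta_k^Tx).
$$

The first factor is smooth in $\eta$, and the inner sum is $q_{1,j}(P_{W_0}x)$. The prediction claim follows from (13). ∎

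**Proof of Lemma 1.** Put $G_{kj}=\mathrm P(Z=k\mid s(X)=j)$ and $M_{lj}=\mathrm P(\tilde Z=l\mid s(X)=j)$. Both matrices have columns summing to one, and $G=\Pi M$ by (2). By Gershgorin's theorem, every eigenvalue of $G$ has modulus at least $2\gamma_0-1$. Since $|\det M|\le1$, the determinant bound follows. Also $M$ is invertible, whereas two equal Gaussian components would make two of its rows proportional. ∎

### D. Proof of Theorem 2

We use two standard testing bounds (Tsybakov, 2009, Chapter 2). Suppose that $M$ hypotheses $\mathrm P_1,\dots,\mathrm P_M$ have parameters at least $2\theta$ apart. Then every estimator errs by at least $\theta$, under some hypothesis, with probability at least

- $1/4$, if $M=2$ and $\mathrm{KL}(\mathrm P_1\|\mathrm P_2)\le1/2$;
- $1-\{\max_l\mathrm{KL}(\mathrm P_l\|\mathrm P_0)+\log2\}/\log M$, for any distribution $\mathrm P_0$ (Fano's inequality).

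All our hypotheses have the same covariate law. The divergence between two of them is thus $n$ times the expected divergence between the conditional laws of $Y$ given $X$. It suffices to prove the lower bound for each of the two terms of the rate separately.

Put $s=K-r+1$. Fix an $r\times K$ matrix $\Gamma$ of rank $r$ with positive entries and columns summing to one. For a positive probability vector $\lambda\in\mathbb R^s$, form $\Pi(\lambda)$ by splitting the first row of $\Gamma$ into $s$ rows in proportions $\lambda$. Write

$$
\gamma(x)=\sum_j\Gamma_{1j}\,\mathrm P(\tilde Z=j\mid X=x)\le1 .
$$

Let $\phi$ be the standard normal density and $e_1$ the first coordinate vector. For bounded $u$ and $l\le2K$,

$$
|\phi^{(l)}(y-u)|\le Ce^{-0.4y^2},\qquad\phi(y-u)\ge ce^{-0.6y^2}.
$$

Since KL divergence is at most $\chi^2$ divergence, mixtures $f,f'$ of unit-variance normals with bounded means satisfy

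$$
|f'(y)-f(y)|\le te^{-0.4y^2}\ \text{ for all }y\quad\Longrightarrow\quad\mathrm{KL}(f'\|f)\le Ct^2. \tag{19}
$$

**The term $\psi(n^{-1/2},\Delta)$.** For small $h>0$, let $\omega$ be the monic polynomial with the $d+1$ roots

$$
1,\dots,K,\qquad1+h,\dots,s+h .
$$

The measure $\sum_z\delta_z/\omega'(z)$, summed over these roots, computes the $d$th divided difference. For $k\le s$, both $h/\omega'(k+h)$ and $-h/\omega'(k)$ extend smoothly to $h=0$, where they equal

$$
\Big\{\prod_{l\le s,\,l\ne k}(k-l)^2\prod_{l>s}(k-l)\Big\}^{-1}.
$$

The sign of this number does not depend on $k$. Multiplying the divided difference by a factor of order $h$ therefore gives a signed measure

$$
\nu_h=\sum_{k\le s}\lambda_k(\delta_{k+h}-\delta_k)+h\sum_{k\le K}\chi_k\delta_k .
$$

Here $\lambda$ is a probability vector with entries bounded below, the $\chi_k$ are bounded, and $\sum_k\chi_k=0$. For smooth $F$,

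$$
\Big|\int F\,d\nu_h\Big|\le Ch\sup_{[1,K+1]}|F^{(d)}|. \tag{20}
$$

Put $\tau=2\max\{\Delta,n^{-1/(2d)}\}$ and $h=c_3n^{-1/2}\tau^{-d}\le c_3$. Define two models.

- Model 1 has transition matrix $\Pi(\lambda)$. Its slopes are $\tau(k+h)e_1$ for $k\le s$ and $\tau ke_1$ for $k>s$.
- Model 2 has transition probabilities $\Pi(\lambda)_{kj}-h\chi_k\Gamma_{1j}$ and slopes $\tau ke_1$.

For small $c_3$, both matrices have entries and an $r\times r$ minor bounded away from zero in terms of $K$. Their rows lie in the row space of $\Gamma$, so their rank is $r$. Both models belong to the stated class when $L\ge L_0(K)$.

Write $a=\tau x^Te_1$. The conditional densities of the two models differ by $\gamma(x)\int\phi(y-az)\,d\nu_h(z)$. If $|a|\le1$, then (19) and (20) bound the conditional divergence by $Ch^2a^{2d}$. If $|a|>1$, we bound it by the divergence between the conditional laws of $(Z,Y)$. That is at most $Ch^2(1+a^2)\le Ch^2a^{2d}$.

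The total divergence is therefore at most $Cnh^2\tau^{2d}=Cc_3^2$, which is at most $1/2$ for small $c_3$. The two lists of slopes are at Hausdorff distance $\tau h\ge c\,\psi(n^{-1/2},\Delta)$. The two-point bound applies.

**The term $\rho$.** If $p$ is below a fixed constant, then $\rho\le C\psi(n^{-1/2},\Delta)$, because $d\ge2$, $d-1\ge K-r$ and $\Delta\le1$. We may therefore assume that $p$ is large. Random selection then gives at least $e^{cp}$ unit vectors $\xi$ orthogonal to $e_1$ whose pairwise inner products are at most $1/2$ in modulus.

Use $\Pi(\lambda)$ with $\lambda$ uniform. Put $\kappa_k=(-1)^{k-1}\binom{s-1}{k-1}$ for $k\le s$, and $\kappa_k=0$ for $k>s$. With $\theta=c_4\rho$, hypothesis $\xi$ has slopes

$$
\beta_k(\xi)=\Delta k\,e_1+\theta\kappa_k\,\xi .
$$

These slopes are at least $\Delta$ apart. For $\xi\ne\xi'$, the vector $\beta_1(\xi)$ is at distance at least $\theta\sqrt3/2$ from $\operatorname{span}(e_1,\xi')$. Hence the hypotheses are at least that far apart in Hausdorff distance.

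Let $\mathrm P_0$ be the model with $\theta=0$, and write $a=\Delta x^Te_1$ and $b=\theta\xi^Tx$. The conditional densities under $\xi$ and under $\mathrm P_0$ differ by

$$
\frac{\gamma(x)}s\sum_{k\le s}\{\phi(y-ka-\kappa_kb)-\phi(y-ka)\}.
$$

Suppose that $|a|,|b|\le1$, and expand in $b$. The linear term is a multiple of the finite difference of $\phi'$ of order $s-1=K-r$ with step $a$. The display is thus at most $C(|b||a|^{K-r}+b^2)e^{-0.4y^2}$ in modulus. By (19), the conditional divergence is at most

$$
C\big(b^2a^{2(K-r)}+b^4\big). \tag{21}
$$

If $|a|>1$ or $|b|>1$, comparing the laws of $(Z,Y)$ gives the bound $Cb^2$, which again implies (21). Averaging over $X$,

$$
\mathrm{KL}(\mathrm P_\xi\|\mathrm P_0)\le Cn\big(\theta^2\Delta^{2(K-r)}+\theta^4\big)\le Cc_4^2\,p .
$$

For small $c_4$ and large $p$, Fano's inequality gives an error of order $\rho$ with probability at least $1/4$. ∎
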